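\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{{\boldsymbol{x}}}
\newcommand{\bb}{{\boldsymbol{b}}}
\newcommand{\bu}{{\boldsymbol{u}}}
\newcommand{\bbeta}{{\boldsymbol{\beta}}}
\newcommand{\btheta}{{\boldsymbol{\theta}}}
\newcommand{\A}{{\mathcal{A}}}
\newcommand{\V}{{\mathcal{V}}}

\title{When Does the Robust $C_p$ Rank Regression Models Correctly?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The robust $C_p$ of Mandal and Ghosh compares regression fits through the error
variance estimated by minimum density power divergence with tuning parameter
$\alpha$. We ask whether a worse fit really has a larger variance in this sense.
For every error distribution and every $\alpha\le 1$, we prove that an
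unexplained Gaussian signal of variance $\delta$ raises the robust variance by at
least $(1-\alpha)\delta$. We also find the best constant that is valid for local
as well as global minimizers. It changes sign at $\alpha^*=1.05\ldots$. Below
$\alpha^*$, the robust $C_p$ asymptotically picks the best predictor from any
collection of sparse fits under a Gaussian design, whatever the proportion of
outliers in the errors. Above $\alpha^*$, it can discard a true variable with
probability tending to one. We then derive the limit distributions of the robust
$C_p$ and the robust AIC. With normal errors, they select almost the largest of
many nested models once $\alpha$ exceeds $0.71\ldots$ and $0.37\ldots$,
respectively. A corrected penalty removes this defect for all $\alpha<\alpha^*$.
\end{abstract}

\noindent\textbf{MSC2010 subject classifications}: 62F35, 62J07, 60E15.

\section{Introduction}

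We study whether a robust estimate of the error variance can take the place of
the residual mean square in variable selection. The $C_p$ statistic of
\citet{mallows} rests on two properties of least squares. A signal left in the
residuals adds its variance to the residual mean square, and a noise variable
removes, on average, one error variance from the residual sum of squares. The
first property protects the important predictors. The second lets the penalty
$2$ exclude the others.

\citet{mandal} obtained a robust $C_p$ by inserting the variance estimate based
on the density power divergence (DPD) of \citet{basu}. They also proposed a
robust Akaike information criterion (AIC), which depends on this estimate. The
substitution is motivated by consistency at the normal model, but consistency
gives neither property above. The DPD variance is the point at which an
objective is minimized. A worse fit raises the minimum value, but it is not clear
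in which direction the minimizer moves. Robust scales can in fact move the wrong
way. If a smooth symmetric density has a positive derivative at its upper
quartile, then adding a little independent normal noise decreases its median
absolute deviation.

Most earlier robust criteria compare fits through a loss function or weighted
residuals, so this question does not arise for them. Examples are the robust
$C_p$ of \citet{ronchetti} and the divergence criteria of \citet{mattheou},
\citet{kurata} and \citet{felipe}. For the DPD estimator in regression,
\citet{ghoshbasu} gave the asymptotic distribution, and \citet{jana} studied the
breakdown point. Such results say that the scale is estimated accurately, or that
it does not degenerate. They do not compare the scales of two fits. Order
properties of dispersion measures were studied by \citet{bickel}, but we know of
no such property for the DPD scale.

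Our main result replaces the additivity of variance by an inequality that needs
no moments, symmetry or unimodality. Differentiating along a Gaussian convolution
is an idea we take from the proofs of entropy power inequalities
\citep{stam,costa}. Here it is applied to the minimizer of a non-convex function,
which may be non-unique and may jump. We then settle the second property, using
the random walk description of nested model selection due to \citet{shibata} and
\citet{woodroofe}.

Section \ref{sec:setup} defines the criteria, and Section \ref{sec:ineq} states
the inequality. Section \ref{sec:select} applies it to high-dimensional
selection. Section \ref{sec:limit} gives the limit distributions and the
corrected criterion. Numerical values appear in Section \ref{sec:num}, and
Section \ref{sec:conc} concludes. All proofs are in the supplementary materials.

\section{Robust Selection Criteria}\label{sec:setup}

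Suppose $y_i=\x_i^T\bbeta+\epsilon_i$ for $i=1,\ldots,n$, where
$\x_i\in\mathbb{R}^p$ and the errors are i.i.d.\ with distribution $F$. The
intercept and any outliers are included in $F$. Throughout, $0<\alpha\le2$ and
\[
\kappa=\frac{\alpha}{(1+\alpha)^{3/2}},\qquad
\rho(e;a,v)=v^{-\alpha/2}\Big[\kappa-\exp\Big\{-\frac{\alpha(e-a)^2}{2v}\Big\}\Big].
\]
Up to the factor $(2\pi)^{-\alpha/2}(1+1/\alpha)$ and an additive constant, the
DPD loss of the normal model with slope $\bb$, intercept $a$ and variance $v$ is
\[
H_n(\bb,a,v)=\frac1n\sum_{i=1}^n\rho(y_i-\x_i^T\bb;a,v).
\]
This is unbounded below if more than $n\kappa$ residuals can be made zero. We
therefore allow a constraint $v\ge\sigma_0^2$, where $\sigma_0=0$ means that
$v>0$ is unrestricted.

By a \emph{fit} we mean a slope $\hat\bb$, obtained from the data in any way,
together with a minimizer $(\hat a,\hat\sigma^2)$ of $H_n(\hat\bb,\cdot,\cdot)$.
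Every penalized minimum DPD estimator is a fit, because the penalty involves only
the slopes. If $\A$ is the set of selected variables, the robust $C_p$ of
\citet{mandal}, in its large sample form, is
\begin{equation}\label{rcp}
RC_p=\frac{n\hat\sigma^2}{\hat\sigma_u^2}-n+2|\A|.
\end{equation}
Here $\hat\sigma_u>0$ is common to all fits and usually comes from the full
model. Their formula is printed with $n\hat\sigma$, which we read as
$n\hat\sigma^2$ since it replaces a sum of squares. For an unpenalized fit of the
sub-model $\A$, with fitted densities $f_i$, their robust AIC is
\begin{equation}\label{raic}
RAIC=-\frac{1+\alpha}{\alpha}\sum_{i=1}^nf_i^\alpha+
(2\pi\hat\sigma^2)^{-\alpha/2}
\Big\{\Big(\frac{1+\alpha}{1+2\alpha}\Big)^{3/2}|\A|+C_\alpha\Big\},
\end{equation}
where $C_\alpha$ depends only on $\alpha$. We use two conditions.
\begin{itemize}
\item[(C1)] Either $\sigma_0>0$, or every atom of $F$ has mass less than $\kappa$.
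\item[(C2)] The $\x_i$ are i.i.d.\ $N(\boldsymbol0,\Sigma)$ and independent of
the errors.
\end{itemize}
Condition (C1) ensures that the DPD scale exists, and it holds for every
continuous $F$. The design in (C2) is the type used in the simulations of
\citet{mandal}.

\section{A Sharp Inequality for the DPD Scale}\label{sec:ineq}

Under (C2), a fixed slope $\bb$ has prediction error
$\delta(\bb)=(\bb-\bbeta)^T\Sigma(\bb-\bbeta)$. Its residuals are distributed as
$\epsilon+\sqrt{\delta(\bb)}\,Z$, with $Z\sim N(0,1)$ independent of $\epsilon$.
Let us define
\[
H(a,v;\delta)=E\rho(\epsilon+\sqrt\delta Z;a,v),\qquad
V(\delta)=\min_{a,\ v\ge\sigma_0^2}H(a,v;\delta),
\]
and let $\V(\delta)$ be the set of variances $v$ at which the minimum is
attained. Let $c_\alpha\in(0,1)$ be the unique root of
$(1-c)e^{-\alpha c/2}=\kappa$, and put
\begin{equation}\label{m}
m(\alpha)=\frac{2+\alpha-3\alpha c_\alpha}{c_\alpha(2+\alpha-\alpha c_\alpha)}-\alpha .
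\end{equation}

\begin{theorem}\label{thm:ineq}
Let $F$ be any distribution satisfying (C1).
\begin{enumerate}
\item Global minimizers: If $0\le\delta_1<\delta_2$, $v_1\in\V(\delta_1)$,
$v_2\in\V(\delta_2)$ and $v_1>\sigma_0^2$, then
\begin{equation}\label{main}
v_2-v_1\ge m(\alpha)(\delta_2-\delta_1).
\end{equation}
\item Local minimizers: Along any branch of stationary points of
$H(\cdot,\cdot;\delta)$ with positive definite Hessian, $dv/d\delta\ge m(\alpha)$.
\item Sharpness: If $F$ is uniform on $\{-1,1\}$ and $\sigma_0^2=\alpha$, then
for small $\delta$ the global minimizer is unique, it lies on such a branch, and
$dv/d\delta=m(\alpha)$ at $\delta=0$.
\item Sign: We have $m(\alpha)>1-\alpha$ for $\alpha\le1$. There is an
$\alpha^*\in(1.05,1.055)$ such that $m(\alpha)>0$ for $\alpha<\alpha^*$ and
$m(\alpha)<0$ for $\alpha>\alpha^*$.
\item Reversal without a constraint: If $\alpha=1.1$, $\sigma_0=0$ and
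$F=\frac12N(-1,0.03)+\frac12N(1,0.03)$, then for small $\delta$ the set
$\V(\delta)$ is a single point, which strictly decreases with $\delta$.
\end{enumerate}
\end{theorem}

As $\alpha\to0$ we have $m(\alpha)\to1$, the value for the ordinary variance. In
practice $\alpha$ is kept below $1$ for reasons of efficiency. The theorem shows
that this customary range is almost exactly the range in which the DPD scale
orders all fits correctly. The first term of the robust AIC, divided by $n$,
estimates a positive multiple of $V(\delta)-\kappa v^{-\alpha/2}$. As $V$ is
increasing, this quantity also increases with $\delta$ when $\alpha<\alpha^*$.

The Gaussian form of the omitted signal cannot simply be dropped. For
$\alpha\le0.8$, an omitted binary predictor can reduce the DPD scale by an
arbitrarily large factor. An example follows the proof of Theorem \ref{thm:ineq}.

\section{Selection under an Arbitrary Error Distribution}\label{sec:select}

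In this section $F$ is fixed, while $p$, $\bbeta$ and $\Sigma$ may change with
$n$. Let $\mathcal{B}_n$ be any finite, data-dependent collection of fits, each
with at most $k$ non-zero slopes. It may combine different penalty functions and
any number of regularization parameters.

\begin{theorem}\label{thm:select}
Assume (C1), (C2), $k\log(ep/k)=o(n)$ and $\hat\sigma_u=O_p(1)$. Let $\hat\bb$
minimize $RC_p$ over $\mathcal{B}_n$.
\begin{enumerate}
\item If $\alpha<\alpha^*$, $\min\V(0)>\sigma_0^2$ and
$\min_{\bb\in\mathcal{B}_n}\delta(\bb)=O_p(1)$, then
\[
\delta(\hat\bb)-\min_{\bb\in\mathcal{B}_n}\delta(\bb)\overset{P}{\longrightarrow}0 .
\]
\item Take the setting of Theorem \ref{thm:ineq}(3) with $\alpha>\alpha^*$, or
that of Theorem \ref{thm:ineq}(5). Let $p=1$, $\Sigma=1$, and let $\beta\ne0$ be
fixed and small enough. If $\mathcal{B}_n$ consists of the null model and the
unpenalized full model, then $RC_p$ selects the null model with probability
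tending to one, although the full model is estimated consistently.
\end{enumerate}
\end{theorem}

The condition on $\V(0)$ is automatic when $\sigma_0=0$. The first part places no
limit on the proportion or the position of the outliers, provided that they are
independent of the predictors. In particular, it holds when the DPD fit follows a
tight cluster of outliers instead of the bulk of the errors.

\section{Asymptotic Distribution of the Criteria}\label{sec:limit}

We now turn to noise variables, whose effect is too small to be seen in Theorem
\ref{thm:select}. Write $\btheta=(a,v)^T$, let $\nabla$ be the gradient in
$\btheta$, and let a prime denote a derivative in $e$. We add a regularity
condition.
\begin{itemize}
\item[(C3)] The dimension $p$ and the non-singular matrix $\Sigma$ are fixed. The
function $H(\cdot,\cdot;0)$ has a unique minimizer $\btheta_F=(a_F,v_F)^T$, with
$v_F>\sigma_0^2$ and positive definite Hessian $J$. Moreover,
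$\hat\sigma_u^2\to v_F$ in probability.
\end{itemize}
Let $\psi(e)=\rho'(e;\btheta_F)/E\rho''(\epsilon;\btheta_F)$. Let $\phi(e)$ be the
second component of $-J^{-1}\nabla\rho(e;\btheta_F)$, which is the influence
function of the DPD variance. We define
\[
\nu=E\psi(\epsilon)^2,\qquad \gamma=E[\psi(\epsilon)\phi'(\epsilon)],\qquad
m_F=\tfrac12E\phi''(\epsilon).
\]
Let $(U_j,W_j)$ be i.i.d.\ centered normal pairs with the covariance matrix of
$(\psi(\epsilon),\phi'(\epsilon))$. Consider sub-models
$\A_0\subset\cdots\subset\A_q$, where $\A_0$ contains all true variables and each
step adds one variable. Each sub-model is fitted without a penalty.

\begin{theorem}\label{thm:limit}
Under (C1)--(C3), we have $m_F\ge m(\alpha)$ and, jointly for $j=1,\ldots,q$,
\begin{equation}\label{inc}
n(\hat\sigma^2_{\A_j}-\hat\sigma^2_{\A_{j-1}})\overset{d}{\longrightarrow}
m_FU_j^2-U_jW_j .
\end{equation}
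If $F=N(0,1)$, then $m_F=1$ and
\begin{equation}\label{normal}
\nu=\frac{(1+\alpha)^3}{(1+2\alpha)^{3/2}},\qquad
\gamma=\nu(2+\omega),\qquad\text{where }\
\omega=\frac{6\alpha^2}{(2+\alpha^2)(1+2\alpha)} .
\end{equation}
In this case, the increments of $RC_p$ and of
$2(2\pi)^{\alpha/2}\sqrt{1+\alpha}\,RAIC$ converge jointly to
\begin{equation}\label{incs}
2+U_j^2-U_jW_j\qquad\text{and}\qquad
\frac{2\nu}{1+\alpha}-(1-\alpha)U_j^2-\alpha U_jW_j .
\end{equation}
\end{theorem}

For least squares, $W_j=2U_j$ and the limit in (\ref{inc}) is minus a chi-square
variable. For normal errors and $\alpha>0$, the limit is an indefinite quadratic
form. So an extra variable may raise $\hat\sigma$, but on average it lowers
$\hat\sigma$ by more than least squares would.

The mean of the cross term in (\ref{inc}) is $\gamma$. This suggests the
corrected criterion
\[
RC_p^{\,c}=n\hat\sigma^2+\hat\gamma|\A| ,
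\]
where $\hat\gamma$ is a consistent estimator of $\gamma$, such as its sample
version in the full model. This is a covariance correction of the kind used by
\citet{konishi}. Its limiting increments have mean $m_F\nu$, so it is useful only
if $m_F>0$. Theorem \ref{thm:ineq} supplies exactly this.

For any of the three criteria, let $K_q$ be the position of the minimum of the
partial sums, of lengths $0,\ldots,q$, of its limiting increments. It describes
the number of added noise variables selected as $n\to\infty$.

\begin{theorem}\label{thm:phase}
Assume (C1)--(C3), and let $q\to\infty$.
\begin{enumerate}
\item Let $F$ be normal. For $RC_p$, let $\alpha_c=0.71\ldots$ be the unique root
of $\nu(1+\omega)=2$. For $RAIC$, let $\alpha_c=0.37\ldots$ be the unique root of
$\alpha(1+\alpha)(1+\omega)=1-\alpha$. Here $\nu$ and $\omega$ are given by
(\ref{normal}). Then $K_q=O_p(1)$ if $\alpha<\alpha_c$, and $q-K_q=O_p(1)$ if
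$\alpha>\alpha_c$. At $\alpha=\alpha_c$, the ratio $K_q/q$ converges to the
arcsine distribution.
\item For $RC_p^{\,c}$ we have $K_q=O_p(1)$ for every $F$ and every
$\alpha<\alpha^*$. For each $\alpha>\alpha^*$, this fails in the setting of
Theorem \ref{thm:ineq}(3).
\end{enumerate}
\end{theorem}

\section{Numerical Values}\label{sec:num}

Table \ref{tab} evaluates (\ref{m}), (\ref{normal}) and the means of
(\ref{incs}). No simulation is involved. A negative mean says that the criterion
rewards a noise variable on average. \citet{mandal} used $\alpha=0.2$ in their
simulations, where both means are positive. The value $\alpha=0.4$ in their data
analysis is just past the critical value of the robust AIC. Their computations
use $L_1$-penalized fits, to which Theorem \ref{thm:phase} does not directly
apply.

\begin{table}[h]
\centering
\begin{tabular}{l|rrrrrr}
\hline
$\alpha$ & 0 & 0.2 & 0.4 & 0.6 & 0.8 & 1\\
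\hline
$m(\alpha)$ & 1 & 0.801 & 0.608 & 0.419 & 0.233 & 0.048\\
Corrected penalty $\gamma$ & 2 & 2.174 & 2.553 & 3.033 & 3.560 & 4.106\\
Mean increment, $RC_p$ & 1 & 0.869 & 0.583 & 0.223 & $-0.169$ & $-0.566$\\
Mean increment, $RAIC$ & 1 & 0.469 & $-0.080$ & $-0.753$ & $-1.581$ & $-2.566$\\
\hline
\end{tabular}
\caption{The constant of Theorem \ref{thm:ineq}, and three quantities for standard
normal errors. The first column gives the limits as $\alpha\to0$.}\label{tab}
\end{table}

\section{Conclusion}\label{sec:conc}

For $\alpha<\alpha^*$, the DPD variance is a valid measure of lack of fit under a
Gaussian design, for every error distribution. This justifies the substitution
behind the robust $C_p$ far from the normal model. The classical penalty $2$ does
not survive the substitution, even at the normal model, and should be replaced by
the covariance $\gamma$.

Some limits should be stated. The constant $m(\alpha)$ is sharp for local
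minimizers, and for global minimizers when a lower bound on the scale is allowed.
For the unrestricted global minimizer we have proved monotonicity for
$\alpha<\alpha^*$ and failure at $\alpha=1.1$, but we have not found the exact
threshold. Outliers in the predictors are not covered, and Theorem
\ref{thm:phase} lets $n\to\infty$ before $q\to\infty$.

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\subsection*{Proof of Theorem \ref{thm:ineq}}

Let $r=(\epsilon+\sqrt\delta Z-a)/\sqrt v$ and $M_j=E[r^je^{-\alpha r^2/2}]$, so
that $H=v^{-\alpha/2}(\kappa-M_0)$. With $t=v/\alpha$ and $T=t+\delta$,
integration over $Z$ gives
\begin{equation}\label{M0}
M_0=\sqrt{t/T}\;E\exp\{-(\epsilon-a)^2/(2T)\}.
\end{equation}
Hence $H$ is smooth in $(a,v,\delta)$ for $v>0$, also at $\delta=0$.

\paragraph{Existence.}
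As $v\to\infty$ we have $M_0\to1>\kappa$, so the infimum $V(\delta)$ is negative.
For $\delta'>\delta$,
\begin{equation}\label{avg}
H(a,v;\delta')=EH(a-\sqrt{\delta'-\delta}\,Z,v;\delta),
\end{equation}
so $V$ is non-decreasing. Fix $\eta>0$ and a bounded range of $\delta$. On the set
$\{H\le-\eta\}$ we have $v\le\eta^{-2/\alpha}$ and $M_0>\kappa$. Now
$\sup_aM_0$ is largest at $\delta=0$, where it tends to the largest atom of $F$ as
$v\to0$. By (C1), $v$ is therefore bounded away from zero on this set, and then $a$
is bounded by tightness.

So minimizers exist and stay in a compact set. It follows that limits of
minimizers are minimizers and that $V$ is locally Lipschitz. Wherever $V$ is
differentiable, $V'=H_\delta$ at every minimizer; subscripts on $H$ denote partial
derivatives. Since $H>0$ for large $|a|$, Equation (\ref{avg}) also shows that $V$
is strictly increasing.

\paragraph{A first order equation.}
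We have $\partial_vM_0=\alpha M_2/(2v)$ and
$\partial_vM_2=(\alpha M_4-2M_2)/(2v)$. The heat equation gives
$\partial_\delta M_0=-\alpha(M_0-\alpha M_2)/(2v)$. Thus
\[
H_v=\tfrac\alpha2v^{-1-\alpha/2}(M_0-M_2-\kappa),\qquad
H_\delta=\tfrac\alpha2v^{-1-\alpha/2}(M_0-\alpha M_2).
\]
Eliminating $M_0$ and $M_2$, we get an identity that does not involve $F$:
\begin{equation}\label{pde}
H_\delta=\alpha H_v+\Phi(v,H),\qquad
\Phi(v,h)=\frac\alpha2\Big\{\kappa v^{-1-\alpha/2}-(1-\alpha)\frac hv\Big\}.
\end{equation}
Note that
\begin{equation}\label{phiv}
\Phi_v(v,h)=-\tfrac\alpha4v^{-2-\alpha/2}
\big[(2+\alpha)\kappa-2(1-\alpha)hv^{\alpha/2}\big].
\end{equation}
Put $N=(2+\alpha)M_0-3\alpha M_2$ and $D=(2+\alpha)M_2-\alpha M_4$. At a point
where $H_v=0$, we have $\kappa=M_0-M_2$ and $Hv^{\alpha/2}=-M_2$. There,
\begin{equation}\label{second}
\Phi_v=-\tfrac\alpha4v^{-2-\alpha/2}N,\qquad
H_{vv}=\tfrac\alpha4v^{-2-\alpha/2}D,\qquad
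H_{v\delta}=\alpha H_{vv}+\Phi_v .
\end{equation}

\begin{lemma}\label{lem:mom}
We have $\alpha c_\alpha<1$ and $\alpha+m(\alpha)>0$. At every point where
$H_v=0$, we have $N>0$ and $N\ge\{\alpha+m(\alpha)\}D$, with equality if $r^2$ is
constant.
\end{lemma}

\begin{proof}
The bound $\alpha c_\alpha<1$ is clear for $\alpha\le1$. For $1\le\alpha\le2$, it
follows from $(1-1/\alpha)e^{-1/2}<0.31<\kappa$. So
$\alpha c_\alpha<\min(\alpha,1)$, which gives $2+\alpha-3\alpha c_\alpha>0$ and
$\alpha+m(\alpha)>0$.

Let $Q$ be the probability measure with density $e^{-\alpha r^2/2}/M_0$, and let
$c=E_Qr^2=M_2/M_0$. Jensen's inequality gives
\[
M_4/M_0=E_Qr^4\ge c^2,\qquad 1/M_0=E_Qe^{\alpha r^2/2}\ge e^{\alpha c/2}.
\]
Hence $\kappa=M_0(1-c)\le(1-c)e^{-\alpha c/2}$, and so $c\le c_\alpha$. The
function $c(2+\alpha-\alpha c)$ increases on $[0,c_\alpha]$. Therefore
\[
N/M_0\ge2+\alpha-3\alpha c_\alpha>0,\qquad
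D/M_0\le c_\alpha(2+\alpha-\alpha c_\alpha).
\]
The claim follows from (\ref{m}). All steps are equalities if $r^2$ is constant.
\end{proof}

The next lemma shows that the scale can only jump upwards.

\begin{lemma}\label{lem:jump}
Let $v_j\in\V(\delta_j)$. If $\delta_j\to\delta$ with $\delta_j>\delta$, then
$v_j\to\max\V(\delta)$. If $\delta_j\to\delta$ with $\delta_j<\delta$, then
$v_j\to\min\V(\delta)$.
\end{lemma}

\begin{proof}
Let $(a,v)$ and $(\tilde a,\tilde v)$ be minimizers at $\delta$ with $v<\tilde v$.
Then $H_v\ge0$ at the first and $H_v=0$ at the second. For $h=V(\delta)$, the
bracket in (\ref{phiv}) is affine in $v^{\alpha/2}$. It is positive at $0$, and it
equals $N>0$ at $\tilde v$. So $\Phi(\cdot,V(\delta))$ strictly decreases on
$(0,\tilde v]$. The same is true for any minimizer $\tilde v>\sigma_0^2$. By
(\ref{pde}),
\begin{equation}\label{order}
H_\delta(a,v;\delta)\ge\Phi(v,V(\delta))>\Phi(\tilde v,V(\delta))
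=H_\delta(\tilde a,\tilde v;\delta).
\end{equation}
Now let $\btheta_j$ be a minimizer at $\delta_j$ and $\btheta$ any minimizer at
$\delta$. Then
\[
H(\btheta_j;\delta_j)-H(\btheta_j;\delta)\le V(\delta_j)-V(\delta)
\le H(\btheta;\delta_j)-H(\btheta;\delta).
\]
Divide by $\delta_j-\delta$ and pass to a convergent subsequence. A limit from the
right has the smallest value of $H_\delta$ among the minimizers at $\delta$, and a
limit from the left has the largest. Equation (\ref{order}) completes the proof.
\end{proof}

\paragraph{Part 1.}
Suppose that (\ref{main}) fails. Then there is an affine function $\ell(\delta)$
with slope $s\in(-\alpha,m(\alpha))$ such that
\[
\sigma_0^2<\ell(\delta_1)<v_1,\qquad \ell(\delta_2)>v_2 .
\]
In particular $\ell>\sigma_0^2$ on $[\delta_1,\delta_2]$. Let
\[
\bar\delta=\inf\{\delta\in(\delta_1,\delta_2]:\min\V(\delta)\le\ell(\delta)\}.
\]
By Lemma \ref{lem:jump}, $\bar\delta>\delta_1$ and
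$\min\V(\bar\delta)=\ell(\bar\delta)$. Let $(\bar a,\ell(\bar\delta))$ be a
minimizer at $\bar\delta$.

On $(\delta_1,\bar\delta)$, every minimizer has $v>\ell(\delta)>\sigma_0^2$. So
(\ref{pde}) and the monotonicity of $\Phi$ shown in Lemma \ref{lem:jump} give,
almost everywhere on this interval,
\begin{equation}\label{Vp}
V'(\delta)=\Phi(v,V(\delta))\le\Phi(\ell(\delta),V(\delta)).
\end{equation}
Define $\bar V(\delta)=H(\bar a,\ell(\delta);\delta)$ and
$g(\delta)=H_v(\bar a,\ell(\delta);\delta)$. Then $\bar V\ge V$, with equality at
$\bar\delta$. By (\ref{pde}),
\begin{equation}\label{Vbp}
\bar V'=(\alpha+s)g+\Phi(\ell,\bar V).
\end{equation}
We have $g(\bar\delta)=0$. By (\ref{second}),
$g'(\bar\delta)=(\alpha+s)H_{vv}+\Phi_v$ is a positive multiple of
$(\alpha+s)D-N$. Lemma \ref{lem:mom} shows that this is negative, whether $D>0$ or
$D\le0$. Hence $g>0$ on an interval immediately to the left of $\bar\delta$.

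Let $L$ bound $|\partial\Phi/\partial h|$ along $\ell$. On that interval,
(\ref{Vp}) and (\ref{Vbp}) give $(\bar V-V)'>-L(\bar V-V)$ almost everywhere. So
$e^{L\delta}(\bar V-V)$ is strictly increasing there. It vanishes at $\bar\delta$,
so it is negative just before $\bar\delta$. This contradicts $\bar V\ge V$.

\paragraph{Part 2.}
Let $J$ be the Hessian at a stationary point and $\boldsymbol e=(0,1)^T$.
Differentiating (\ref{pde}) gives
$\nabla H_\delta=\alpha J\boldsymbol e+\Phi_v\boldsymbol e$. By the implicit
function theorem, the inequality $(J^{-1})_{22}\ge1/H_{vv}$ and Lemma
\ref{lem:mom},
\begin{equation}\label{branch}
\frac{dv}{d\delta}=-\alpha-\Phi_v\,(J^{-1})_{22}\ge-\alpha+\frac ND\ge m(\alpha).
\end{equation}

\paragraph{Part 3.}
For this $F$, Equation (\ref{M0}) becomes
\begin{equation}\label{two}
M_0=\sqrt{t/T}\,e^{-(1+a^2)/(2T)}\cosh(a/T).
\end{equation}
The constraint gives $T\ge1$. Since $\cosh x<e^{x^2/2}$ for $x\ne0$, the best
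location is $a=0$. At $\delta=0$ and $a=0$, we have
$M_0-M_2=(1-1/v)e^{-\alpha/(2v)}$. This crosses $\kappa$ once, from below, at
$v=1/c_\alpha>\alpha$. So the minimizer is unique.

The Hessian there is diagonal by symmetry. Its entries are positive multiples of
$1-\alpha c_\alpha$ and of $D>0$. As $r^2$ is constant, (\ref{branch}) holds with
equality. For small $\delta$ the global minimizers are close to this point, so they
coincide with the branch through it.

\paragraph{Part 4.}
Let $\alpha\le1$ and $u=\alpha/(1+\alpha)\le1/2$. With $y=1-c_\alpha$, the sign of
$m(\alpha)-(1-\alpha)$ is that of $y(1+uy/2)-u$. Let $y_0$ be the positive zero of
this expression, so that $8u/9\le y_0\le u$. We need $y>y_0$. This is equivalent to
$y_0e^{-\alpha(1-y_0)/2}<\kappa=u\sqrt{1-u}$, that is, to
\[
2\log(1+uy_0/2)+\alpha(1-y_0)>-\log(1-u).
\]
The first term is at least $uy_0/(1+uy_0/2)=y_0^2>0.79u^2$, and the second is at
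least $u$. The right side is at most $u+(4\log2-2)u^2<u+0.78u^2$. This proves the
first claim.

Now let $1/2<\alpha\le2$ and $z=\alpha c_\alpha<1$. The sign of $m(\alpha)$ is that
of $z^2-(5+\alpha)z+2+\alpha$. It is therefore that of $z_0-z$, where
$z_0=\{5+\alpha-\sqrt{\alpha^2+6\alpha+17}\}/2$ lies in $(1/2,\min(\alpha,1))$. By
the definition of $c_\alpha$, it is also the sign of $1-\Lambda(\alpha)$, where
\[
\Lambda(\alpha)=(\alpha-z_0)e^{-z_0/2}(1+\alpha)^{3/2}\alpha^{-2}.
\]
Since $dz_0/d\alpha=(1-z_0)/\sqrt{\alpha^2+6\alpha+17}\le1/9$, we get
\[
\alpha\frac{d\log\Lambda}{d\alpha}\ge
\frac{8\alpha}{9(\alpha-1/2)}-\frac19+\frac{3\alpha}{2(1+\alpha)}-2
=\frac{5\alpha^2-16.5\alpha+19}{18(\alpha-1/2)(1+\alpha)}>0 .
\]
Finally, $\Lambda(1.05)=0.998\ldots$ and $\Lambda(1.055)=1.001\ldots$.

\paragraph{Part 5.}
This $F$ is the two-point law convolved with $N(0,0.03)$, so (\ref{two}) holds
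with $T=t+0.03+\delta$. We have $\kappa=0.36146\ldots$, and we must maximize
$t^{-0.55}(M_0-\kappa)$. First let $\delta=0$.

If $T\ge1$, the best location is $a=0$. There,
\[
K:=M_0-M_2=\frac1\alpha\sqrt{t/T}\,e^{-1/(2T)}
\Big\{\alpha-1+\frac tT\Big(1-\frac1T\Big)\Big\}.
\]
With $T=t+0.03$, this has a positive derivative in $t$. It equals $0.3613\ldots$ at
$t=1.75$ and $0.3618\ldots$ at $t=1.752$. So the maximizer over $T\ge1$ is unique
and has $1.75<t<1.752$. The value at $t=1.75$ already exceeds $0.2846$.

To exclude $T<1$, we show that $\sqrt{t/T}\,G(T)<R(t):=\kappa+0.2846\,t^{0.55}$,
where
\[
G(T)=\max_a\tfrac12\big\{e^{-(a-1)^2/(2T)}+e^{-(a+1)^2/(2T)}\big\}.
\]
For $T\le1/2$, the positive maximizer solves $a=\tanh(a/T)$ and exceeds $0.95$.
Hence $G(T)\le(1+e^{-1.9/T})/2$. We treat three ranges.
\begin{itemize}
\item If $T\le0.35$, then $G\le0.5022$. In $x=\sqrt t\in(0,0.57)$, the function
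$0.5022\,x(x^2+0.03)^{-1/2}-R(x^2)$ is concave. At $x=0.335$, its value is below
$-0.0008$ and its derivative is below $0.001$ in absolute value. So it is negative
throughout.
\item If $0.35\le T\le0.5$, then $G\le0.5112<0.513<R(0.32)\le R(t)$.
\item Let $0.5\le T\le1$. Since $G$ is convex in $1/T$ and $G(1)=e^{-1/2}<0.6066$,
we have $G\le0.702-0.0954/T$. Since $R$ is concave, $R(t)\ge0.457+0.184T$. The
difference of these bounds is at least $2\sqrt{0.184\times0.0954}-0.245>0$.
\end{itemize}
So the global minimizer is unique. For small $\delta$ it still has $T>1$, and it is
the unique root of $K=\kappa$ in that range. At fixed $t$, the derivative
$\partial K/\partial T$ is a negative multiple of
\[
3T^2-6T+1+(\alpha-1)(T-1)T^2/t<-0.165+0.142<0,
\]
where we used $1.75<t<1.752$. So $K$ increases with $\delta$, and the root $t$
strictly decreases. \qed

\paragraph{The example with a binary predictor.}
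Let $\alpha\le0.8$, so that $\kappa<1/3$. Put
$h(w)=\sup_{v>0}v^{-\alpha/2}\{w\sqrt{v/(v+\alpha)}-\kappa\}$. This function is
continuous, zero for $w\le\kappa$ and strictly increasing for $w>\kappa$. An
isolated normal component with weight $w$ and variance $\tau^2$ gives
$\inf H=-\tau^{-\alpha}h(w)$.

Take $\sigma_0=0$ and $w\in(\kappa,1/3)$. Choose $\tau$ so that
$\tau^{-\alpha}h(w)=\bar h:=\{h(1-2w)+h(1/2-w)\}/2$, and let
\[
F=wN(0,\tau^2)+wN(d,\tau^2)+(1-2w)N(3d,1),\qquad d\to\infty .
\]
The minimizing variance stays bounded, so in the limit only one component
contributes. The third component wins, and $M_0>\kappa$ gives
$v\ge\alpha\kappa^2-o(1)$.

Now add an independent signal equal to $0$ or $d$ with equal probabilities. The
third component is split in half, while the component at $d$ keeps its weight $w$.
The latter now wins, so $v^{\alpha/2}\le(w-\kappa)/\bar h+o(1)$. This is
arbitrarily small for $w$ close to $\kappa$, because $\bar h$ stays bounded away
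from zero.

\subsection*{Proof of Theorem \ref{thm:select}}

Let $\zeta_n$ be the largest absolute difference between $M_0$ at
$(a,v,\delta(\bb))$ and its sample version, over all $a$, $v$ and $k$-sparse $\bb$.
The function $e^{-\alpha r^2/2}$ is a mixture of the indicators of
$\{|r|\le c\}$. For a fixed support, the sets $\{|y-a-\x^T\bb|\le c\}$ form a class
of Vapnik--Chervonenkis dimension $O(k)$.

For such a class, the expected uniform deviation of the empirical measure is
$O(\sqrt{k/n})$ \citep[Theorems 2.6.4 and 2.14.1]{vw}. By the bounded differences
inequality, the deviation exceeds its mean by $x$ with probability at most
$e^{-2nx^2}$. A union bound over the $\binom pk$ supports gives
$\zeta_n=O_p(\sqrt{k\log(ep/k)/n})=o_p(1)$.

Every fit has $H_n<0$, and hence $M_0>\kappa-\zeta_n$. By (C1), and since
$M_0\le\sqrt{t/T}$, there is a constant $c_0>0$ such that for small $\zeta_n$ every
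fit satisfies
\begin{equation}\label{lower}
\hat\sigma^2\ge c_0\max\{1,\delta(\hat\bb)\}.
\end{equation}
The population minimizers also have $v\ge c_0$, and on this range
$|H_n-H|\le c_0^{-\alpha/2}\zeta_n$. The compactness shown in the proof of Theorem
\ref{thm:ineq} now gives a deterministic fact:
\begin{quote}
$(*)$ If $\zeta_n\to0$ and $\delta(\hat\bb)\to\delta$ along a sequence of fits, then
$(\hat a,\hat\sigma^2)$ is bounded, its limit points minimize
$H(\cdot,\cdot;\delta)$, and $H_n\to V(\delta)$.
\end{quote}

If part 1 fails, there are $\eta>0$ and a sequence of samples with these
properties: $\zeta_n\to0$, both $\hat\sigma_u$ and the smallest prediction error are
bounded, and the selected fit has a prediction error larger by at least $\eta$. By
(\ref{rcp}) and $k=o(n)$, the variance of the selected fit exceeds that of the best
fit by at most $o(1)$. It is therefore bounded by $(*)$, and its prediction error is
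bounded by (\ref{lower}).

Along a subsequence we obtain $\delta_2\ge\delta_1+\eta$ and $v_j\in\V(\delta_j)$
with $v_2\le v_1$. Since $m(\alpha)>0$, Theorem \ref{thm:ineq}(1) first gives
$v_1\ge\min\V(0)>\sigma_0^2$, and then $v_2>v_1$. This is a contradiction.

Next consider the unpenalized fit of a model that contains the true variables. It
has $H_n\le V(0)+o_p(1)$, so its variance is $O_p(1)$, and by (\ref{lower}) so is its
prediction error. As $V$ is strictly increasing, $(*)$ shows that the prediction
error tends to zero.

In part 2, the variance of the full model therefore tends to the unique point of
$\V(0)$. That of the null model tends to the unique point of $\V(\beta^2)$, which is
smaller by Theorem \ref{thm:ineq}. The resulting difference in $n\hat\sigma^2$ is of
order $n$, while the difference in $2\hat\sigma_u^2|\A|$ is $O_p(1)$. \qed

\subsection*{Proof of Theorem \ref{thm:limit}}

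By the heat equation, $\nabla H_\delta=\frac12E\nabla\rho''(\epsilon;\btheta_F)$ at
$\delta=0$. So $m_F$ is the derivative in (\ref{branch}), and $m_F\ge m(\alpha)$.
Since $\partial_e\rho=-\partial_a\rho$, we have $E\psi(\epsilon)=0$,
$E\rho''=J_{11}>0$ and $E\nabla\rho'=-J(1,0)^T$. The last identity gives
$E\phi'(\epsilon)=0$.

A triangular change of the predictors preserves the nested models, so we may take
$\Sigma=I$. The fits are consistent by the previous proof. All derivatives of $\rho$
are bounded in $e$, uniformly for $\btheta$ near $\btheta_F$. As $E\x_i=\boldsymbol0$,
the limiting Hessian of $H_n$ is block diagonal between the slopes and $\btheta$. A
Taylor expansion of the estimating equations then gives, for $\bu=\hat\bb-\bbeta$,
\begin{equation}\label{u}
\sqrt n\,u_l=n^{-1/2}\sum_i\psi(\epsilon_i)x_{il}+o_p(1),\qquad l\in\A_j .
\end{equation}

Let $\tilde\btheta=(\tilde a,\tilde v)^T$ minimize $H_n(\bbeta,\cdot)$, so that
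$\tilde\btheta-\btheta_F=O_p(n^{-1/2})$. Subtract the estimating equation of
$\tilde\btheta$ from that of $\hat\btheta=(\hat a,\hat\sigma^2)^T$. This gives
\[
\{J+o_p(1)\}\,n(\hat\btheta-\tilde\btheta)
=\sum_i\nabla\rho'(\epsilon_i;\tilde\btheta)\x_i^T\bu
-\frac12\sum_i\nabla\rho''(\epsilon_i;\tilde\btheta)(\x_i^T\bu)^2+o_p(1).
\]
We may replace $\tilde\btheta$ by $\btheta_F$ on the right at a cost of $o_p(1)$. In
the first sum this uses the fact that $\x_i$ is centered and independent of
$\epsilon_i$. Hence $\hat\btheta-\tilde\btheta=O_p(1/n)$, and
\begin{equation}\label{exp1}
n(\hat\sigma^2-\tilde v)=m_F\,n\|\bu\|^2-\sum_i\phi'(\epsilon_i)\x_i^T\bu+o_p(1).
\end{equation}
The same expansion of the loss itself gives
\begin{equation}\label{exp2}
n\{H_n(\hat\bb,\hat\btheta)-H_n(\bbeta,\tilde\btheta)\}
=J_{11}\Big\{\frac n2\|\bu\|^2-\sum_i\psi(\epsilon_i)\x_i^T\bu\Big\}+o_p(1).
\end{equation}
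By the central limit theorem, the pairs
$n^{-1/2}\sum_i(\psi(\epsilon_i),\phi'(\epsilon_i))x_{il}$ converge jointly to
independent copies of $(U_1,W_1)$. Equations (\ref{u}) and (\ref{exp1}) now give
(\ref{inc}). By (\ref{exp2}), the increments of $nH_n$ converge at the same time to
$-J_{11}U_j^2/2$.

For $F=N(0,1)$ we have $\btheta_F=(0,1)^T$ and $\V(\delta)=\{1+\delta\}$, so $m_F=1$.
Direct calculation gives $J_{11}=\kappa$ and
\[
\psi(e)=(1+\alpha)^{3/2}e\exp(-\alpha e^2/2),\quad
\phi'(e)=\frac{2(1+\alpha)^{5/2}}{2+\alpha^2}\{(2+\alpha)e-\alpha e^3\}\exp(-\alpha e^2/2).
\]
Equation (\ref{normal}) follows from
$E[\epsilon^2\exp(-\alpha\epsilon^2)]=(1+2\alpha)^{-3/2}$ and
$E[\epsilon^4\exp(-\alpha\epsilon^2)]=3(1+2\alpha)^{-5/2}$. The limit for $RC_p$ is
then immediate.

The first term of (\ref{raic}) equals
$(2\pi)^{-\alpha/2}(1+1/\alpha)\,n(H_n-\kappa\hat\sigma^{-\alpha})$. The increments of
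$n(H_n-\kappa\hat\sigma^{-\alpha})$ converge to
$\frac\kappa2\{-U_j^2+\alpha(U_j^2-U_jW_j)\}$, and
$(1+1/\alpha)\kappa=(1+\alpha)^{-1/2}$. Adding the increment of the second term of
(\ref{raic}) gives (\ref{incs}). \qed

\subsection*{Proof of Theorem \ref{thm:phase}}

In each case the limiting increments are i.i.d.\ with finite variance. If their mean
is positive, the partial sums tend to $+\infty$, so $K_q=O_p(1)$. If it is negative,
reversing the order of the increments gives $q-K_q=O_p(1)$. If the mean is zero and
the variance is positive, Donsker's theorem shows that $K_q/q$ converges to the
position of the minimum of Brownian motion on $[0,1]$. That position has the arcsine
distribution.

In part 1 we may take $F=N(0,1)$ by equivariance. The variables in (\ref{incs}) are
not constant, and their means are
\[
2-\nu(1+\omega)\qquad\text{and}\qquad
\nu\Big\{\frac{1-\alpha}{1+\alpha}-\alpha(1+\omega)\Big\}.
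\]
The function $\nu$ is increasing in $\alpha$. The derivative of $\omega$ has the sign
of $2+2\alpha-\alpha^3$, so $\omega$ increases on $(0,1]$. On $[1,2]$ it is at least
the smaller of its two end values, which is $2/3$. Both means are therefore positive
near zero, change sign exactly once in $(0,1)$, and are negative on $[1,2]$.
Evaluation places the roots in $(0.71,0.72)$ and $(0.37,0.38)$.

In part 2 the limiting increments are $\gamma+m_FU_j^2-U_jW_j$, with mean $m_F\nu$.
Condition (C3) excludes a point mass, so $\nu>0$. For $\alpha<\alpha^*$ we have
$m_F\ge m(\alpha)>0$. In the setting of Theorem \ref{thm:ineq}(3) we have
$m_F=m(\alpha)$, which is negative for $\alpha>\alpha^*$. \qed

\end{document}
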